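\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\ADM}{\mathrm{ADM}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\W}{W_{2,\epsilon}^2}
\newcommand{\G}{\Gamma_{n,\epsilon}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Marginal Complexity of Optimal Transport\\ between Arbitrary Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy-regularized $2$-Wasserstein distance between two stochastic processes can be estimated from their marginals at $n$ random index points. Known rates for this estimate concern Gaussian processes, and in infinite rank they diverge as the regularization $\epsilon$ is removed. We determine the rate, up to universal constants, for \emph{every} square-integrable process $f_0$, every $n$ and every $\epsilon\geq0$. The largest bias against a second process bounded by one has the order of $\int_{\epsilon n}^\infty \OT_{c_t}^{1/n}(f_0,f_0)\,dt$, where the integrand is the entropic cost of transporting $f_0$ to itself under a quadratic cost capped at scale $t$. In particular, the unregularized distance converges at the rate $n^{-1/2}$ against all such processes if and only if $\int_0^\infty\epsilon^{-3/2}\W(f_0,f_0)\,d\epsilon<\infty$. For any two processes with bounded fourth moments, the Sinkhorn divergence is estimated with error $\mathcal O(n^{-1/2}+(\epsilon n)^{-1})$. No estimator improves on this rate for $\epsilon n\geq1$, even if it chooses the index points adaptively.
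\end{abstract}

\section{Introduction}

\emph{Optimal transport} (OT) compares the laws of two random functions even when these laws are mutually singular. A computation can only access the functions at finitely many points. One therefore samples $n$ index points and transports the two $n$-dimensional marginals to each other. This is done in variational inference with \emph{Gaussian processes} (GPs) \citep{wild22}, and in fitting neural network priors, which are not Gaussian, to GP priors \citep{tran22}.

\citet{mallasto21} asked how the error decays with $n$, and named this rate the \emph{marginal complexity}. For two GPs and entropic regularization $\epsilon>0$, he gave the bound $\mathcal O(\epsilon^{-1}n^{-1/2})$ for the Sinkhorn divergence. \citet{minh22}, who reports a flaw in that proof, established the same rate using cross-covariance operators. He also treated $\epsilon=0$ when one of the kernels has finite rank. Both works give upper bounds, and both start from the closed form of the Gaussian transport cost. They leave open which property of a process governs the error, whether Gaussianity matters, and whether regularization is needed at all.

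This work answers the three questions with one formula. For a process $f$ indexed by $(\X,\rho)$, put
\begin{equation}\label{eq:Gamma}
\G(f):=\int_{\epsilon n}^\infty \OT_{c_t}^{1/n}(f,f)\,dt,
\qquad
c_t(u,v):=\int_\X\min\Big\{1,\frac{(u-v)^2}{t^2}\Big\}\,d\rho ,
\end{equation}
where $\OT_c^{1/n}$ is the transport cost with entropic regularization $1/n$. Writing $\W(f_0,f_1,n)$ for the estimate from $n$ marginals, we prove that every $f_0$ with $\sup_x\E f_0(x)^2\le1$ satisfies
\begin{equation}\label{eq:intro}
\sup_{|f_1|\le1}\ \E\left|\W(f_0,f_1)-\W(f_0,f_1,n)\right|\ \asymp\ \frac1{\sqrt n}+\G(f_0).
\end{equation}
The constants are universal, and no regularity of either process is assumed. The only effect of $\epsilon$ is to delete the scales below $\epsilon n$ from the integral. That one of the two processes suffices to control the error parallels the lower complexity adaptation of \citet{hundrieser24}, which concerns sampling from the measures instead of the index set.

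The proof reduces the problem to entropic transport between a random vector and a vector of random signs. Without entropy, this transport cost was recently characterized by \citet{liuzadik26}, in a fixed-law form of the Bernoulli theorem of \citet{bednorz14}. With entropy, but with a Gaussian vector in place of the signs, it was characterized by \citet{liu26}. We need entropy and signs together, and we obtain this case by adapting the Cauchy channel method of Liu and Zadik.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:intro}, together with a concentration bound and a guarantee for the coupling computed from the marginals (Theorem~\ref{thm:main}).
\item We characterize the processes whose \emph{unregularized} marginal complexity is $n^{-1/2}$. The criterion involves only the debiasing term $\W(f_0,f_0)$ of the Sinkhorn divergence (Theorem~\ref{thm:parametric}).
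\item We obtain the rate $n^{-1/2}+(\epsilon n)^{-1}$ under a fourth moment condition (Theorem~\ref{thm:moments}), and evaluate $\G$ for GPs in terms of the Gram matrix (Theorem~\ref{thm:gp}).
\item We show that the plug-in estimate is minimax optimal among bounded processes at every level of $\G$, also when adaptive designs are allowed (Theorem~\ref{thm:minimax}).
\end{itemize}

\section{Background}

Throughout, $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise, and $|\cdot|$ is the Euclidean norm. We set $\varphi(a):=\min\{1,a^2\}$. This function is $2$-Lipschitz and satisfies $\varphi(a+b)\le2\varphi(a)+2\varphi(b)$.

\subsection{Stochastic Processes and Information}

\paragraph{Processes.} The index set $(\X,\rho)$ is a standard Borel probability space without atoms; the absence of atoms is only used in lower bounds. A \emph{process} is a jointly measurable map $f\colon\Omega\times\X\to\R$, where $(\Omega,P)$ is a standard Borel probability space, such that $\E\|f\|^2<\infty$ for the norm of $L^2(\X,\rho)$. Its marginal over $X=(x_1,\dots,x_n)$ is the random vector $f(X)=(f(x_k))_{k\le n}$. We write $|f|\le1$ if $f$ takes values in $[-1,1]$.

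\paragraph{Information.} We denote mutual information by $I$, and use the chain rule and the data processing inequality freely. If $V$ has conditional law $\gamma_S$ given $S$, and $\bar\gamma=\E\gamma_S$, then for every probability measure $Q$
\begin{equation}\label{eq:golden}
\E\KL(\gamma_S\|Q)=\KL(\bar\gamma\|Q)+I(S;V).
\end{equation}
The Gibbs inequality states that $\E_{Q'}[h]\le\KL(Q'\|Q)+\log\E_Q[e^h]$ for bounded $h$. A \emph{sign vector} $\sigma$ is a uniform element of $\{-1,1\}^n$. Applying the Gibbs inequality conditionally on $V$, and using $\cosh z\le e^{z^2/2}$, we get
\begin{equation}\label{eq:dv}
\E\langle a,\sigma\rangle\le s\,I(\sigma;V)+\frac{\E|a|^2}{2s}
\end{equation}
for every $s>0$ and every $\R^n$-valued function $a=a(V)$.

\subsection{Optimal Transport}

\paragraph{Entropic transport between processes.} Let $f_i$ be a process on $(\Omega_i,P_i)$, $i=0,1$, and let $\ADM(P_0,P_1)$ be the set of couplings. For a cost $c$ and $\epsilon\ge0$, define
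\[
\OT_c^\epsilon(f_0,f_1):=\inf_{\gamma\in\ADM(P_0,P_1)}\big\{\E_\gamma[c(f_0,f_1)]+\epsilon\KL(\gamma\|P_0\otimes P_1)\big\},
\]
where the last term is absent if $\epsilon=0$. The cost $c(u,v)=\|u-v\|^2$ gives $\W(f_0,f_1)$. The \emph{Sinkhorn divergence} \citep{genevay18} is
\[
S_{2,\epsilon}(f_0,f_1):=\W(f_0,f_1)-\tfrac12\W(f_0,f_0)-\tfrac12\W(f_1,f_1).
\]

\paragraph{Lifting.} Let $T_i$ be measurable maps from $\Omega_i$ to Polish spaces. A coupling of the laws of $T_0$ and $T_1$ \emph{lifts} to a coupling of $P_0$ and $P_1$ with the same KL term: draw each $\omega_i$ independently from its conditional law given $T_i$. Conversely, pushing a coupling forward cannot increase the KL term. So if a cost depends only on $(T_0,T_1)$, its transport value is that between the laws of $T_0$ and $T_1$. In particular, $\W(f_0,f_1)$ is the usual quantity for the laws of $f_0$ and $f_1$ on $L^2(\X,\rho)$.

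\paragraph{The estimator.} Let $X$ consist of $n$ i.i.d.\ points from $\rho$, and set
\begin{align*}
J(\gamma)&:=\E_\gamma\|f_0-f_1\|^2+\epsilon\KL(\gamma\|P_0\otimes P_1),\\
J_X(\gamma)&:=\tfrac1n\E_\gamma|f_0(X)-f_1(X)|^2+\epsilon\KL(\gamma\|P_0\otimes P_1).
\end{align*}
The estimator is $\W(f_0,f_1,n):=\inf_\gamma J_X(\gamma)$, and $S_{2,\epsilon}(f_0,f_1,n)$ is built from it. By lifting, it is the entropic cost between the laws of $n^{-1/2}f_0(X)$ and $n^{-1/2}f_1(X)$, with $X$ held fixed. For GPs this is the estimator of \citet{mallasto21}. Since $\E J_X(\gamma)=J(\gamma)$, the \emph{bias}
\[
B(f_0,f_1):=\W(f_0,f_1)-\E\W(f_0,f_1,n)
\]
is nonnegative. A measurable family of couplings $(\gamma_X)$ is \emph{$\eta$-optimal} if $J_X(\gamma_X)\le\inf J_X+\eta$ almost surely. Its \emph{excess cost} in the original problem is $\Delta:=\E J(\gamma_X)-\W(f_0,f_1)\ge0$.

\paragraph{Measurability.} Fix increasing sequences of finite partitions that generate the $\sigma$-algebras of $\Omega_0$ and $\Omega_1$. The \emph{block approximation} of a coupling $\gamma$ gives each product of cells the same mass as $\gamma$, and has constant density on it with respect to $P_0\otimes P_1$. Its KL term is finite and at most that of $\gamma$. By martingale convergence, its quadratic and capped quadratic costs converge to those of $\gamma$. A countable dense set of block couplings at each level therefore suffices in all our infima, simultaneously for almost all $X$. Hence the infima are measurable in $X$, and $\eta$-optimal families exist for each $\eta>0$.

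\section{Marginal Complexity of Optimal Transport for Stochastic Processes}

Sec.~\ref{sec:signs} evaluates the entropic transport cost between a random vector and a sign vector. Sec.~\ref{sec:symm} shows that this cost determines the bias of the estimator. The two are combined in Sec.~\ref{sec:complexity}, and Sec.~\ref{sec:minimax} gives lower bounds for all estimators.

\subsection{Transport to Random Signs}\label{sec:signs}

For a square-integrable random vector $U$ in $\R^n$, $\beta\ge0$ and $t>0$, define
\[
w_\beta(U):=\sup\big\{\E\langle U,\sigma\rangle-\beta I(U;\sigma)\big\},
\qquad
R_U(t):=\inf\Big\{I(U;U')+\E\sum_{k=1}^n\varphi\Big(\frac{U_k-U_k'}{t}\Big)\Big\}.
\]
The supremum is over couplings of $U$ with a sign vector. The infimum is over couplings of $U$ with a copy $U'$ of itself, and it is attained by weak compactness. The function $R_U$ is nonincreasing and $t^2R_U(t)$ is nondecreasing. Substituting $t\mapsto at$ thus gives
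\begin{equation}\label{eq:doubling}
\int_\beta^\infty R_U(t)\,dt\le a\int_{a\beta}^\infty R_U(t)\,dt,\qquad a\ge1.
\end{equation}

\begin{theorem}[Entropic Bernoulli Theorem]\label{thm:signs}
For all $U$ and $\beta\ge0$, we have $w_\beta(U)\asymp\int_\beta^\infty R_U(t)\,dt$.
\end{theorem}

For $\beta=0$ and finitely supported $U$, this is part of Theorem 2.1 of \citet{liuzadik26}. The Cauchy channel, the $\ell^1$ interpolation, the leave-one-out comparison and the posterior coupling used below are their ideas. We replace their distance function by a soft minimum containing a Sinkhorn potential, and we obtain the required information inequality from data processing. The upper bound is a clipped form of mutual information chaining \citep{asadi18}. We begin with two scalar estimates.

\begin{lemma}\label{lem:cauchy}
Let $V$ take finitely many real values, let $V'$ be an independent copy of $V$, and let $Z$ be an independent standard Cauchy variable.
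\begin{enumerate}
\item[(a)] For every measurable $s\colon\R\to[-1,1]$, we have $\E\big[|Z|+Zs(V+Z)\big]\ge\frac1{8\pi}\E\varphi(V-V')$.
\item[(b)] For every $v\in\R$, we have $I(V;V+Z/2)-I(V;V+Z)\le2\,\E\varphi(V-v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $g(v)=\E[|Z|+Zs(v+Z)]\in[0,\infty]$ and $q(z)=z/(\pi(1+z^2))$. Let $a=v'-v>0$. The integrands are nonnegative, so we may keep only the observations in $[v,v']$:
\begin{align*}
g(v)+g(v')&\ge\int_v^{v'}\big[q(y-v)(1+s(y))+q(v'-y)(1-s(y))\big]\,dy\\
&\ge2\int_0^a\frac{\min\{z,a-z\}}{\pi(1+a^2)}\,dz=\frac{a^2}{2\pi(1+a^2)}\ge\frac{\varphi(a)}{4\pi}.
\end{align*}
Now average over $(V,V')$.

(b) Let $C_{v,r}$ be the law of $v+rZ$. Then $\KL(C_{u,r}\|C_{v,r})=\log(1+(u-v)^2/(4r^2))$ \citep{chyzak19}. By \eqref{eq:golden},
\[
I(V;V+rZ)=\E\log\Big(1+\frac{(V-v)^2}{4r^2}\Big)-\KL\big(\mathrm{Law}(V+rZ)\,\|\,C_{v,r}\big).
\]
The last divergence is nonincreasing in $r$, because increasing $r$ convolves both of its arguments with the same Cauchy law. It remains to note that $\log\frac{1+a^2}{1+a^2/4}\le\min\{\log4,a^2\}\le2\varphi(a)$.
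\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
As $0\le w_0-w_\beta\le\beta n\log2$, the case $\beta=0$ follows by letting $\beta\downarrow0$. Assume $\beta>0$.

\emph{Upper bound.} Fix a coupling of $U$ and $\sigma$ and an integer $N\geq 1$, and let $t_j=2^j\beta$. For $0\le j<N$, let $(U,U^j)$ attain $R_U(t_j)$, with $\sigma,U^0,U^1,\dots$ conditionally independent given $U$. Put $U^{-1}=U$, and $U^j=0$ for $j\ge N$. For $j\ge0$, write
\[
I_j=I(U;U^j),\qquad\Phi_j=\E\sum_k\varphi\big((U_k-U^j_k)/t_j\big),
\]
and let $D^j$ be the vector $U^{j-1}-U^j$ with each coordinate clipped to $[-t_j,t_j]$.

Fix a coordinate $k$. If $|U_k-U^j_k|\le t_j/2$ for all $j\geq0$, then nothing is clipped and $\sum_jD_k^j=U_k$. Otherwise, let $m$ be the last index at which this inequality fails. Nothing is clipped for $j\ge m+2$, so $\sum_{j\ge m+2}D^j_k=U_k^{m+1}$ and
\[
\Big|U_k-\sum_jD^j_k\Big|\le\frac{t_{m+1}}2+\sum_{j\le m+1}t_j\le5t_m\le20\,t_m\,\varphi\Big(\frac{U_k-U^m_k}{t_m}\Big).
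\]
Therefore $\E\|U-\sum_jD^j\|_1\le20\sum_jt_j\Phi_j$.

Next, $\E|D^j|^2\le2t_j^2(\Phi_{j-1}+\Phi_j)$, where $\Phi_{-1}=0$. We have $I(\sigma;D^0)\le I(\sigma;U)$. For $j\ge1$, conditional independence gives $I(\sigma;D^j)\le I(U;U^{j-1},U^j)\le I_{j-1}+I_j$. Apply \eqref{eq:dv} to $D^j$ with $s=t_j$ and sum over $j$. Since $t_0=\beta$, we obtain
\[
\E\langle U,\sigma\rangle-\beta I(U;\sigma)\le23\sum_{j\ge0}t_j(I_j+\Phi_j)\le23\sum_{j<N}t_jR_U(t_j)+23\,\E|U|^2\sum_{j\ge N}t_j^{-1}.
\]
Let $N\to\infty$. As $t^2R_U(t)$ is nondecreasing, $t_jR_U(t_j)\le2\int_{t_j}^{2t_j}R_U$. Hence $w_\beta(U)\le46\int_\beta^\infty R_U$.

\emph{Lower bound.} We may assume that $U$ takes finitely many values. Indeed, let $\tilde U$ be a finitely valued function of $U$ with $\E\|U-\tilde U\|_1=\delta$. Lifting gives $w_\beta(\tilde U)\le w_\beta(U)+\delta$ and $R_U(t)\le R_{\tilde U}(t)+4\delta/t$, and Fatou's lemma applies as $\delta\to0$.

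Let $p$ be the mass function of $U$. Let $Y^t=U+tZ$, where $Z$ is independent of $U$ and has independent standard Cauchy coordinates. Using fresh randomness, draw $\hat U^t_k$ from the conditional law of $U_k$ given $Y^t_{-k}=(Y^t_l)_{l\ne k}$. Set
\[
\iota(t)=I(U;Y^t),\qquad M(t)=\E\sum_k\varphi\big((U_k-\hat U_k^t)/t\big).
\]
The function $\iota$ is nonincreasing, and $\iota(t)\le\E|U|^2/(4t^2)$ by \eqref{eq:golden} with $Q=C_{0,t}^{\otimes n}$. We claim that for all $t>0$,
\begin{align}
w_\beta(U)&\ge\frac1{8\pi}\int_t^\infty M(r)\,dr-\beta\iota(t),\label{eq:claim1}\\
\iota(t/2)-\iota(t)&\le2M(t),\label{eq:claim2}\\
R_U(t)&\le\iota(t)+4M(t).\label{eq:claim3}
\end{align}

To prove \eqref{eq:claim1}, recall that the optimal coupling for $w_\beta(U)$ has density $\exp\{(\langle u,\sigma\rangle-\psi(u)-\tilde\psi(\sigma))/\beta\}$ with respect to the product law, for some potentials $\psi,\tilde\psi$ \citep[Ch.~4]{peyre19}. Normalize them by $\E\psi(U)=0$. Then
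\[
w_\beta(U)=\E\tilde\psi(\sigma)=\beta\,\E\log\sum_up(u)e^{(\langle u,\sigma\rangle-\psi(u))/\beta}.
\]
Define
\[
\Psi(y)=\beta\log\sum_up(u)e^{-(\|y-u\|_1+\psi(u))/\beta},\qquad F(t)=\Psi(Y^t)+\|Y^t-U\|_1 .
\]
By the triangle inequality, $|F(t)|$ is bounded by a deterministic constant. As $t\to\infty$, we have $\|Y^t-U\|_1-\|Y^t-u\|_1\to\langle u-U,\sign Z\rangle$. Since $\sign Z$ is a sign vector independent of $U$, it follows that $\E F(t)\to w_\beta(U)$. The Gibbs inequality, applied to the conditional law $p(\cdot\,|\,Y^t)$, gives
\[
\E[F(t)\mid Y^t]\ge-\E[\psi(U)\mid Y^t]-\beta\KL\big(p(\cdot\,|\,Y^t)\,\|\,p\big),
\]
and so $\E F(t)\ge-\beta\iota(t)$.

The function $\Psi$ is continuous, and it is smooth outside finitely many hyperplanes $\{y_k=u_k\}$, with $|\partial_k\Psi|\le1$. Thus $F$ is almost surely continuous and piecewise smooth, with
\[
F'(t)=\sum_k\big(|Z_k|+Z_k\,\partial_k\Psi(Y^t)\big).
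\]
Every summand is nonnegative. Condition the $k$th summand on $Y^t_{-k}$ and apply Lemma~\ref{lem:cauchy}(a) with $V=U_k/t$. This gives $\E F'(t)\ge M(t)/(8\pi)$, and Tonelli's theorem yields \eqref{eq:claim1}.

To prove \eqref{eq:claim2}, let $Y=U+\frac t2Z$ and $\tilde Y=Y+\frac t2Z'$, where $Z'$ is an independent copy of $Z$. Then $(U,\tilde Y)$ has the law of $(U,Y^t)$, and we draw $\hat U^t_k$ using $\tilde Y_{-k}$. With $H_k=(\tilde Y_1,\dots,\tilde Y_{k-1},Y_{k+1},\dots,Y_n)$, telescoping gives
\[
\iota(t/2)-\iota(t)=\sum_k\big[I(U_k;Y_k\mid H_k)-I(U_k;\tilde Y_k\mid H_k)\big].
\]
Since $\tilde Y_{-k}$ is obtained from $H_k$ by adding independent noise, $\hat U^t_k$ and $U_k$ are conditionally independent given $H_k$. Apply Lemma~\ref{lem:cauchy}(b) given $H_k$, with $V=U_k/t$, and average $v$ over the conditional law of $\hat U_k^t/t$.

To prove \eqref{eq:claim3}, draw $U'$ from $p(\cdot\,|\,Y^t)$ using fresh randomness. Then $U'$ is a copy of $U$ with $I(U;U')\le\iota(t)$. The pairs $(U_k,\hat U^t_k)$ and $(U'_k,\hat U^t_k)$ have the same law, so the capped cost of $(U,U')$ is at most $4M(t)$.

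Finally, let $t_*=32\pi\beta$ and $\mathcal M=\int_{t_*}^\infty M$, which is finite by \eqref{eq:claim1}. Integrating \eqref{eq:claim2},
\[
2\mathcal M\ge2\int_{t_*/2}^\infty\iota-\int_{t_*}^\infty\iota\ge t_*\iota(t_*)+\int_{t_*}^\infty\iota .
\]
Hence $\beta\iota(t_*)\le\mathcal M/(16\pi)$, and \eqref{eq:claim1} gives $w_\beta(U)\ge\mathcal M/(16\pi)$. By \eqref{eq:claim3}, we also get $\int_{t_*}^\infty R_U\le6\mathcal M$. Inequality \eqref{eq:doubling} completes the proof.
\end{proof}

\subsection{Bias of the Estimator}\label{sec:symm}

The next lemma is a symmetrization by conditional mutual information, a device of \citet{steinke20}. It suits transport problems because an average of couplings is again a coupling. The information that $\gamma_X$ holds about the index points is then paid for by its KL term.

Let $(\gamma_X)$ be $\eta$-optimal. Take two independent $n$-samples $\tilde X=(X^+,X^-)$ from $\rho$ and an independent sign vector $\sigma$. Put $x_k=x_k^{\sigma_k}$, and draw $\omega=(\omega_0,\omega_1)$ from $\gamma_X$. Each $\omega_i$ \emph{on its own} is independent of $(\tilde X,\sigma)$, since its conditional law is always $P_i$.

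\begin{lemma}\label{lem:symm}
With $f_i$ evaluated at $\omega_i$,
\[
B(f_0,f_1)+\frac\Delta2\le\eta+\frac4n\Big(\E\sum_{k=1}^n\sigma_kf_0(x_k^+)f_1(x_k^+)-\frac{\epsilon n}8I(\sigma;\omega\mid\tilde X)\Big).
\]
\end{lemma}

\begin{proof}
The measure $\bar\gamma=\E[\gamma_X\mid\tilde X]$ is a coupling, and \eqref{eq:golden} gives $\E J(\gamma_X)=\E J(\bar\gamma)+\epsilon I(\sigma;\omega\mid\tilde X)$. Thus
\begin{equation}\label{eq:info}
\Delta\ge\epsilon I(\sigma;\omega\mid\tilde X).
\end{equation}
Let $h=f_0f_1$ and $x_k'=x_k^{-\sigma_k}$. The sample $X'$ is independent of $(X,\omega)$, and $\sigma$ is independent of $(X,X',\omega)$. In $\E[J(\gamma_X)-J_X(\gamma_X)]$, the KL terms and the terms $f_i^2$ cancel. Therefore
\[
B(f_0,f_1)+\Delta-\eta\le\E[J(\gamma_X)-J_X(\gamma_X)]=\frac2n\sum_k\E[h(x_k)-h(x_k')]=\frac4n\sum_k\E[\sigma_kh(x_k^+)].
\]
Subtract $\Delta/2$ from both sides and use \eqref{eq:info}.
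\end{proof}

We deduce that, up to constants, white noise is the hardest bounded second process. In $w_\beta(f(X))$ and $R_{f(X)}$, the points $X$ are held fixed, and the outer expectation is over $X$.

\begin{proposition}\label{prop:noise}
If $|f_1|\le1$, then $B(f_0,f_1)+\Delta/2\le\eta+\frac4n\E w_{\epsilon n/8}(f_0(X))$. Conversely,
\[
\sup_{|f_1|\le1}B(f_0,f_1)\ge\frac2n\E w_{\epsilon n/2}(f_0(X)).
\]
\end{proposition}

\begin{proof}
Work conditionally on $\tilde X$, and put $U=f_0(X^+)$. Given $(\sigma,\omega)$, draw independent signs $\zeta_k$ with means $f_1(x_k^+)$, and let $\tau_k=\sigma_k\zeta_k$. The vector $\zeta$ is generated from $\omega_1$ alone, so it is independent of $\sigma$, and $\tau$ is a sign vector. We have $\E\langle U,\tau\rangle=\E\sum_k\sigma_kf_0(x_k^+)f_1(x_k^+)$. With $H$ denoting Shannon entropy,
\[
I(U;\tau)\le n\log2-H(\tau\mid\omega,\zeta)=n\log2-H(\sigma\mid\omega)=I(\sigma;\omega).
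\]
The first claim now follows from Lemma~\ref{lem:symm}.

For the converse, split $\X$ into $m$ cells of equal measure, and let $f_1$ equal an independent uniform sign on each cell. Then $\E\langle f_1,e\rangle^2\le\|e\|^2/m$ for all $e\in L^2(\X,\rho)$. For any coupling $\gamma$ and any orthogonal projection $\Pi$ of rank $q$,
\[
\E_\gamma\langle f_0,f_1\rangle\le\big(q\,\E\|f_0\|^2/m\big)^{1/2}+\big(\E\|f_0-\Pi f_0\|^2\big)^{1/2}.
\]
Hence $\W(f_0,f_1)\ge\E\|f_0\|^2+1-o(1)$ as $m\to\infty$. With probability tending to one, the points $x_k$ lie in distinct cells. In that case $f_1(X)$ is a sign vector, and
\[
\W(f_0,f_1,n)=\tfrac1n\E_{P_0}|f_0(X)|^2+1-\tfrac2nw_{\epsilon n/2}(f_0(X)).
\]
Otherwise, the product coupling bounds the left side by the first two terms on the right. Take expectations and let $m\to\infty$, using dominated convergence.
\end{proof}

It remains to pass from the random function $R_{f(X)}$ to a quantity of the process itself. This is again a marginal complexity problem, now for the bounded cost $c_t$ at regularization $1/n$. An exponential inequality in the style of \citet{catoni07} solves it up to a constant factor.

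\begin{lemma}\label{lem:profile}
For every process $f$ and $t>0$,
\[
(1-e^{-1})\,\OT_{c_t}^{1/n}(f,f)\le\tfrac1n\E R_{f(X)}(t)\le\OT_{c_t}^{1/n}(f,f).
\]
\end{lemma}

\begin{proof}
Let $\ell_\omega(x)=\varphi((f(\omega_0,x)-f(\omega_1,x))/t)\in[0,1]$. By lifting,
\[
R_{f(X)}(t)=\inf_\gamma\Big\{\KL(\gamma\|P\otimes P)+\E_\gamma\sum_k\ell_\omega(x_k)\Big\}.
\]
Choosing $\gamma$ independently of $X$ gives the upper bound. For the lower bound, let $\gamma_X$ be within $\eta$ of this infimum, draw $\omega$ from $\gamma_X$, and put $\bar\gamma=\E\gamma_X$. By \eqref{eq:golden},
\[
\E R_{f(X)}(t)+\eta\ge\KL(\bar\gamma\|P\otimes P)+I(X;\omega)+\E\sum_k\ell_\omega(x_k).
\]
Apply the Gibbs inequality to the law of $X$ given $\omega$, and then use $e^{-\ell}\le1-(1-e^{-1})\ell$ on $[0,1]$:
\[
I(X;\omega)+\E\sum_k\ell_\omega(x_k)\ge-n\,\E\log\int e^{-\ell_\omega}d\rho\ge n(1-e^{-1})\,\E_{\bar\gamma}[c_t].
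\]
Since $\bar\gamma$ is a coupling, the claim follows as $\eta\to0$.
\end{proof}

\subsection{Marginal Complexities}\label{sec:complexity}

The fluctuations of the estimator are simple to control. Suppose that $\sup_x\E f_i(x)^2\le\kappa_i$. Changing one index point changes each $J_X(\gamma)$, and so their infimum, by at most $2(\kappa_0+\kappa_1)/n$. The Efron--Stein and McDiarmid inequalities \citep{blm13} show that $\xi:=\W(f_0,f_1,n)-\E\W(f_0,f_1,n)$ satisfies
\begin{equation}\label{eq:fluct}
\E|\xi|\le\frac{\kappa_0+\kappa_1}{\sqrt n},\qquad
\Pr\Big\{|\xi|>(\kappa_0+\kappa_1)\sqrt{2\theta/n}\Big\}\le2e^{-\theta}.
\end{equation}

\paragraph{Marginal complexity of an arbitrary process.} We can now prove the main result. The normalization $|f_1|\le1$ is only a choice of units, since $W^2_{2,b^2\epsilon}(bf_0,bf_1)=b^2\W(f_0,f_1)$, and likewise for the estimator.

\begin{theorem}[Characterization of Marginal Complexity]\label{thm:main}
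Let $f_0$ be any process, $n\ge1$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] We have $\sup_{|f_1|\le1}B(f_0,f_1)\asymp\G(f_0)$.
\item[(b)] If $|f_1|\le1$, every $\eta$-optimal family of couplings has excess cost $\Delta\lesssim\G(f_0)+\eta$.
\item[(c)] If $\sup_x\E f_0(x)^2\le1$, then \eqref{eq:intro} holds. Moreover, for each $|f_1|\le1$, the error is at most $C\,\G(f_0)+\sqrt{8\theta/n}$ with probability at least $1-2e^{-\theta}$, where $C$ is universal.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:signs}, inequality \eqref{eq:doubling} and Lemma~\ref{lem:profile} give
\begin{equation}\label{eq:wGamma}
\tfrac1n\E w_\beta(f_0(X))\asymp\G(f_0)\qquad\text{for }\epsilon n/8\le\beta\le\epsilon n.
\end{equation}
With Proposition~\ref{prop:noise}, this proves (a) and (b). The upper bounds in (c) follow from (a) and \eqref{eq:fluct}. The expected error is at least the bias, so only the lower bound $n^{-1/2}$ remains.

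For a deterministic function $g$, let $e(g)=\W(f_0,g,n)-\W(f_0,g)$. This is the Monte Carlo error for the integral of $x\mapsto\E(f_0(x)-g(x))^2$. If $\rho(A)=1/2$, then
\[
e(1_A)+e(-1_A)-2e(0)=\frac2n\sum_k\Big(1_A(x_k)-\frac12\Big).
\]
The right side has expected absolute value $\asymp n^{-1/2}$. Hence $\E|e(g)|\gtrsim n^{-1/2}$ for one of the three functions.
\end{proof}

\begin{remark}
Part (b) justifies a natural way of coupling two processes: solve the transport problem between the $n$-dimensional marginals, and then complete each path from its own conditional law.
\end{remark}

With $v=\E\|f\|^2$, the product coupling gives
\begin{equation}\label{eq:crude}
\OT_{c_t}^{1/n}(f,f)\le\min\{1,2v/t^2\},\qquad\text{and so}\qquad\G(f)\le\min\Big\{\sqrt{8v},\frac{2v}{\epsilon n}\Big\}.
\end{equation}

\paragraph{Marginal complexity without regularization.} At $\epsilon=0$, the estimator still converges uniformly in the second process, and we can decide exactly when it does so at the Monte Carlo rate.

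\begin{theorem}[Criterion for the Parametric Rate]\label{thm:parametric}
For every process $f_0$, as $n\to\infty$,
\begin{equation}\label{eq:criterion}
\Gamma_{n,0}(f_0)\to0
\qquad\text{and}\qquad
\sqrt n\,\Gamma_{n,0}(f_0)\ \uparrow\ \frac12\int_0^\infty\epsilon^{-3/2}\,\W(f_0,f_0)\,d\epsilon .
\end{equation}
Consequently, if $\sup_x\E f_0(x)^2\le1$, then $\sup_{|f_1|\le1}\E|W_2^2(f_0,f_1)-W_2^2(f_0,f_1,n)|$ tends to zero, and it is $\mathcal O(n^{-1/2})$ if and only if the integral is finite.
\end{theorem}

\begin{proof}
Block approximations of the diagonal coupling have finite KL terms and arbitrarily small cost. So $\OT^{1/n}_{c_t}(f_0,f_0)\to0$ for each $t$, and the first limit follows from \eqref{eq:crude} by dominated convergence.

Let $\nu$ be the law of $f_0$ on $L^2(\X,\rho)$. The substitution $t=s\sqrt n$ gives
\[
\sqrt n\,\Gamma_{n,0}(f_0)=\int_0^\infty\inf_{\gamma\in\ADM(\nu,\nu)}\Big\{\KL(\gamma\|\nu\otimes\nu)+\E_{(u,v)\sim\gamma}\int\min\Big\{n,\frac{(u-v)^2}{s^2}\Big\}d\rho\Big\}\,ds .
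\]
The functionals in braces are lower semicontinuous on the weakly compact set $\ADM(\nu,\nu)$, and they increase with $n$. Their minima therefore increase to the minimum of their limit, which is $s^{-2}W^2_{2,s^2}(f_0,f_0)$. Use monotone convergence and substitute $\epsilon=s^2$. The last statement follows from Theorem~\ref{thm:main}(c).
\end{proof}

\paragraph{Marginal complexity of Sinkhorn under a moment condition.} The bound of order $(\epsilon n)^{-1}$ does not require either process to be bounded.

\begin{theorem}[Universal Rate]\label{thm:moments}
Let $\epsilon>0$ and $\sup_x\E f_i(x)^4\le\kappa_i^2$ for $i=0,1$. Then
\begin{align*}
\E\left|\W(f_0,f_1)-\W(f_0,f_1,n)\right|&\le\frac{\kappa_0+\kappa_1}{\sqrt n}+\frac{16\kappa_0\kappa_1}{\epsilon n},\\
\E\left|S_{2,\epsilon}(f_0,f_1)-S_{2,\epsilon}(f_0,f_1,n)\right|&\le\frac{2(\kappa_0+\kappa_1)}{\sqrt n}+\frac{8(\kappa_0+\kappa_1)^2}{\epsilon n}.
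\end{align*}
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:symm}, apply \eqref{eq:dv} given $\tilde X$, with $a_k=f_0(x_k^+)f_1(x_k^+)$ and $s=\epsilon n/8$. By Cauchy--Schwarz, $\E a_k^2\le\kappa_0\kappa_1$. Letting $\eta\to0$ gives $B(f_0,f_1)\le16\kappa_0\kappa_1/(\epsilon n)$, and \eqref{eq:fluct} yields the first bound. For the second, apply the first to the three terms of $S_{2,\epsilon}$.
\end{proof}

\paragraph{Marginal complexity of a Gaussian process.} For a GP, $\G$ can be read off the Gram matrix, and the second process may be unbounded for all $\epsilon\geq0$.

\begin{theorem}[Gaussian Processes]\label{thm:gp}
Let $f_0$ be a GP with kernel $K$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $(K(x_k,x_l))_{k,l\le n}$. Then
\[
\G(f_0)\asymp\Lambda:=\frac1n\,\E\sum_{j=1}^n\min\Big\{\sqrt{\mu_j},\frac{\mu_j}{\epsilon n}\Big\},
\]
where the minimum is $\sqrt{\mu_j}$ if $\epsilon=0$. Moreover, $B(f_0,f_1)\le28\Lambda$ for every process $f_1$ with $\sup_x\E f_1(x)^4\le1$.
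\end{theorem}

\begin{proof}
Condition on $\tilde X$ in Lemma~\ref{lem:symm}, and take the Gram matrix of $X^+$. Since $\sigma$ is independent of $\omega_1$, the vector $V=(\sigma_kf_1(x_k^+))_k$ is centered, with covariance at most the identity. Write $f_0(X^+)=\E f_0(X^+)+U'+U''$, where $U'$ collects the principal components with $\sqrt{\mu_j}\ge\epsilon n$ and $U''$ the others. Let $\sum'$ and $\sum''$ denote sums over these two groups. Cauchy--Schwarz in each component gives $\E\langle U',V\rangle\le\sum'\sqrt{\mu_j}$.

If $\epsilon=0$, then $U''=0$. Otherwise let $a_k=U_k''f_1(x_k^+)$. As $U''$ is Gaussian, $\E a_k^2\le\sqrt3\,\E(U_k'')^2$, and \eqref{eq:dv} gives
\[
\E\langle U'',V\rangle\le\frac{\epsilon n}8I(\sigma;\omega)+\frac{4\sqrt3}{\epsilon n}{\sum}''\mu_j .
\]
Hence $B(f_0,f_1)\le16\sqrt3\,\Lambda\le28\Lambda$, and Theorem~\ref{thm:main}(a) implies $\G(f_0)\lesssim\Lambda$.

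For the converse, fix $X$ and put $U=f_0(X)$ and $\beta=\epsilon n$. Let $r_j=\frac14\min\{1,\sqrt{\mu_j}/\beta\}$ if $\mu_j>0$, and $r_j=0$ otherwise. Let $G$ be a standard normal vector, jointly Gaussian with $U$, such that in the eigenbasis the coordinate pairs of $(U,G)$ are independent with correlations $r_j$. Let $\sigma=\sign G$ in the original coordinates. Then
\[
\E\langle U,\sigma\rangle=\sqrt{2/\pi}\,\E\langle U,G\rangle=\sqrt{2/\pi}\sum_jr_j\sqrt{\mu_j},\qquad
I(U;\sigma)\le-\frac12\sum_j\log(1-r_j^2)\le\sum_jr_j^2 .
\]
Since $\beta r_j^2\le\frac14r_j\sqrt{\mu_j}$, we get $w_\beta(U)\ge\frac12\sum_jr_j\sqrt{\mu_j}$. Now \eqref{eq:wGamma} gives $\G(f_0)\gtrsim\Lambda$.
\end{proof}

\subsection{Optimality among All Estimators}\label{sec:minimax}

An \emph{$n$-marginal estimator} selects $x_1,\dots,x_n$ in turn, possibly at random and depending on what it has seen. After selecting $x_k$, it is given the exact laws of $f_0(x_1,\dots,x_k)$ and $f_1(x_1,\dots,x_k)$. For $r\in[0,\infty]$, let $\mathcal F_r$ be the class of processes with $|f|\le1$ and $\G(f)\le r$.

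\begin{theorem}[Minimax Marginal Complexity]\label{thm:minimax}
Let $T$ be $\W$ or $S_{2,\epsilon}$. For all $n\ge1$, $\epsilon\ge0$ and $r$,
\[
\inf_{\hat T}\ \sup_{f_0,f_1\in\mathcal F_r}\E\big|\hat T-T(f_0,f_1)\big|\asymp\frac1{\sqrt n}+\min\Big\{r,1,\frac1{\epsilon n}\Big\},
\]
where the infimum is over $n$-marginal estimators. The plug-in estimator with i.i.d.\ points attains this rate.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}(c) and \eqref{eq:crude}.

For the lower bound, split $\X$ into $m$ cells of equal measure, and give the cells i.i.d.\ labels from a law $Q$ on a finite set. The labels are then frozen, and we use processes whose value at $x$ depends only on $\omega_i$ and the label of the cell of $x$. We may reveal this label when $x$ is selected. Each newly visited cell has a fresh label, so any $n$-marginal estimator can be simulated from $n$ i.i.d.\ draws from $Q$. In both constructions below, $T(f_0,f_1)$ is a continuous function of the label frequencies, and so it converges in $L^1$ to a number $T(Q)$ as $m\to\infty$. It thus suffices to bound the risk of estimating $T(Q)$ from $Q^{\otimes n}$.

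First take labels in $\{0,1\}$, let $f_0=0$, and let $f_1$ equal the label. Both processes are deterministic, so they lie in $\mathcal F_0$, and $T(Q)=Q(\{1\})$. Estimating a Bernoulli mean has minimax risk $\gtrsim n^{-1/2}$.

Now put $\delta=\min\{r,1,1/(\epsilon n)\}$ and $q=\lfloor n\delta^2/9\rfloor$. If $q=0$, then $\delta<3n^{-1/2}$ and we are done. Otherwise $\delta/5\le\sqrt{q/n}\le\delta/3$, and we encode the noisy parity problem \citep[see][]{blum03}. The labels are pairs $(u,y)\in\mathbb F_2^q\times\{-1,1\}$. Let $\chi_a(u)=(-1)^{a\cdot u}$, give $\Omega_0=\Omega_1=\mathbb F_2^q$ the uniform law, and define
\[
f_0(a,x)=\chi_a(u),\qquad f_1(a',x)=y\,\chi_{a'}(u),
\]
where $(u,y)$ is the label at $x$. For any labelling, the diagonal and product couplings give
\[
\G(f_i)\le\int_0^\infty\min\{q/n,2/t^2\}\,dt=\sqrt{8q/n}\le r .
\]

Let $Q_*$ be uniform. For $s\in\mathbb F_2^q$, let $Q_s$ have density $1+b\,y\chi_s(u)$ with respect to $Q_*$, where $b=\frac12\sqrt{q/n}$. Under $Q_*$, every path of $f_0$ is orthogonal to every path of $f_1$, so $\W(f_0,f_1)=2$. Under $Q_s$, the coupling $a'=a+s$ shows that $\W(f_0,f_1)\le2-2b+\epsilon q\log2$. The terms $\W(f_i,f_i)$ are the same under all these laws, because $u$ is uniform and $y^2=1$. As $\epsilon q=\epsilon n\sqrt{q/n}\cdot\sqrt{q/n}\le\frac13\sqrt{q/n}$, we obtain
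\[
T(Q_*)-T(Q_s)\ge\tfrac23\sqrt{q/n}\gtrsim\delta\qquad\text{for all }s.
\]
On the other hand, orthogonality of the characters gives
\[
\chi^2\Big(2^{-q}\sum_sQ_s^{\otimes n}\,\Big\|\,Q_*^{\otimes n}\Big)=2^{-q}\big((1+b^2)^n-1\big)\le2^{-q}e^{q/4}\le1 .
\]
So the two laws are within $1/2$ in total variation. By Le Cam's argument, every estimator has worst-case risk at least one eighth of the gap above.
\end{proof}

\section{Examples}

We now evaluate the rate in concrete cases. In this section, constants may depend on the process, but not on $n$ or $\epsilon$.

\paragraph{The parametric rate for GPs.} Let $f$ be a GP whose covariance operator has nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The Gaussian closed form \citep[see][]{minh22} gives $\W(f,f)=\sum_j\lambda_j\,g(\epsilon/\lambda_j)$, where $g(\epsilon)$ is the self-transport cost of $\mathcal N(0,1)$. Here $0<g\le2$, and $g(\epsilon)=\mathcal O(\epsilon\log(1/\epsilon))$ near zero. The integral in \eqref{eq:criterion} is therefore a constant multiple of $\sum_j\sqrt{\lambda_j}$. A GP with bounded mean and kernel thus has unregularized marginal complexity $n^{-1/2}$ exactly when $\Tr[K^{1/2}]<\infty$.

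\paragraph{Varying smoothness.} Suppose that $K(x,x')=\sum_j\lambda_je_j(x)e_j(x')$, with orthonormal $e_j$ such that
\begin{equation}\label{eq:flat}
\sum_{j\le m}e_j(x)^2\le Lm\qquad\text{for all $m$ and $x$}.
\end{equation}
This holds for Brownian motion and for stationary kernels on a torus. We claim that
\begin{equation}\label{eq:spectral}
\G(f)\asymp\frac1n\int_{\epsilon n}^\infty\min\{n,N(t)\}\,dt,\qquad N(t):=\sum_j\frac{n\lambda_j}{n\lambda_j+t^2}.
\end{equation}
Indeed, let $\phi(x)=(\sqrt{\lambda_j}e_j(x))_j$ and $A=\sum_k\phi(x_k)\otimes\phi(x_k)$, whose nonzero eigenvalues are those of the Gram matrix. Since $\int_\beta^\infty\mu/(\mu+t^2)\,dt\asymp\min\{\sqrt\mu,\mu/\beta\}$, Theorem~\ref{thm:gp} gives $\G(f)\asymp\frac1n\int_{\epsilon n}^\infty \hat N(t)\,dt$, where $\hat N(t)=\E\Tr[A(A+t^2)^{-1}]$. The rank of $A$ and Jensen's inequality show that $\hat N\le\min\{n,N\}$.

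For the converse, let $\Sigma=\E A+t^2$ and $\ell(x)=\langle\phi(x),\Sigma^{-1}\phi(x)\rangle$. Then $\int\ell\,d\rho=N/n$, and $\ell\le LN/n$ by \eqref{eq:flat} and summation by parts. By Cauchy--Schwarz,
\begin{align*}
N^2=\big(\E\Tr[A\Sigma^{-1}]\big)^2&\le\hat N\cdot\E\Tr\big[A\Sigma^{-1}(A+t^2)\Sigma^{-1}\big]\\
&=\hat N\big(N+\E\|\Sigma^{-1/2}(A-\E A)\Sigma^{-1/2}\|_{\mathrm{HS}}^2\big)
\le\hat N\Big(N+n\int\ell^2d\rho\Big).
\end{align*}
The last factor is at most $N+LN^2/n$, so $\hat N\ge\min\{n,N\}/(1+L)$. This proves \eqref{eq:spectral}.

If $\lambda_j\asymp j^{-\alpha}$, then $N(s\sqrt n)\asymp\min\{s^{-2/\alpha},s^{-2}\}$, and the marginal complexity is
\[
\frac1{\sqrt n}+\G(f)\asymp
\begin{cases}
n^{-1/2},&\alpha>2,\\[2pt]
n^{-1/2}\log\big(e+\min\{n,\ (\epsilon\sqrt n)^{-1}\}\big),&\alpha=2,\\[2pt]
n^{-1/2}+\min\big\{n^{-(\alpha-1)/2},\ \epsilon^{1-2/\alpha}n^{-1/\alpha}\big\},&1<\alpha<2.
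\end{cases}
\]
For $\alpha>2$, regularization does not change the rate. Brownian motion is the critical case, with unregularized rate $n^{-1/2}\log n$. For rougher processes, regularization starts to help at $\epsilon\asymp n^{-(\alpha+1)/2}$, and restores the parametric rate at $\epsilon\asymp n^{-1/2}$.

\paragraph{Varying the law at a fixed kernel.} Let $\X$ be the sphere $\mathbb S^d$, $d\ge2$, with the uniform measure. Let $f(x)=\sign\langle z,x\rangle$ be a single neuron with uniform weight $z\in\mathbb S^d$. The squared distance between two paths is $4/\pi$ times the angle between their weights. Resampling $z$ within cells of diameter $\epsilon$ gives $\W(f,f)=\mathcal O(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$. By Theorem~\ref{thm:parametric}, the unregularized marginal complexity of $f$ is $n^{-1/2}$ in every dimension.

The infinite-width limit of such neurons is the GP with the same kernel. Its eigenvalues are of order $l^{-d-1}$ on spherical harmonics of odd degree $l$, and vanish in even degree \citep[App.~D]{bach17}. So $\alpha=1+1/d$, and \eqref{eq:flat} follows from the addition theorem. The unregularized marginal complexity of this GP is therefore $n^{-1/(2d)}$. Whether the input dimension enters the exponent is decided by the law of the process, and cannot be read off its kernel.

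\section{Conclusion}

The marginal complexity of a process is determined, up to universal constants, by the entropic cost of transporting the process to itself. Neither Gaussianity nor regularization is needed for convergence. Regularization removes the scales below $\epsilon n$, and so it improves the rate only when the integral in \eqref{eq:criterion} diverges. Over all processes bounded by one, a small additive error $\delta$ requires of order $\delta^{-2}+(\epsilon\delta)^{-1}$ marginals, and the plug-in estimator achieves this.

The characterization is exact in $f_0$ and worst-case in $f_1$, so a particular pair may converge faster. The lower bound of Theorem~\ref{thm:minimax} uses non-Gaussian processes and makes no claim about smaller classes. Finally, we have taken the $n$-dimensional marginal laws as known. Estimating them from sample paths adds a separate statistical error.

\end{document}
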